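# Linearly Many Examples Suffice to Infer λ-Confluent Context Rewriting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černo proved that length-reducing λ-confluent context rewriting systems without auxiliary symbols can be identified from informant in polynomial time, with no bound on the data. We show that his algorithm can need exponentially many examples. We give an algorithm with the same guarantees whose characteristic samples have $O(n)$ words, for a target of size $n$ over a fixed alphabet. Over three letters this is optimal up to a constant factor for unrestricted rules, and up to a logarithmic factor for every class considered. The words may be long. However, for clearing, subword-clearing and monadic rules, and for any length bound $d$ given to the learner, $O(n)$ words of total length polynomial in $n$ and $d$ force a model that is correct up to length $d$. A second polynomial-time algorithm needs only one negative example, at the price of more positive ones.

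**Keywords:** grammatical inference, context rewriting systems, λ-confluence, characteristic samples.

## 1. Introduction

In Gold's model [10], a learner receives more and more labeled words and must eventually settle on a description of the target language. The information it needs is measured by a *characteristic sample*: a set of examples that forces a correct answer, whatever other correctly labeled examples accompany it. One can measure such a sample by its total length, as de la Higuera does [8], or by its number of words, as Clark and Eyraud do [7]. See [16] for a recent account of both measures.

Rewriting systems without auxiliary symbols are attractive targets, because every intermediate result of a computation is a word whose label can be observed. They underlie the algorithm LARS [9] and the inference of clearing restarting automata [5]. Our starting point is the main theorem of Černo [6, Theorem 4.4] on λ-confluent context rewriting systems. His learner runs in polynomial time and always returns a model that is consistent with the sample under left-most rewriting. It converges to a simplified λ-confluent model of minimal width. Its characteristic samples are only shown to be finite, and we will see that a target of size $n$ can require $2^{n-O(1)}$ negative examples.

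We retain all these guarantees and prove the following, where $c=3+\lceil\log_2(|\Sigma|+1)\rceil$ and $\Sigma$ is the alphabet.

1. Characteristic samples of at most $2cn+1$ words suffice (Theorem 4.2).
2. Suppose that the possible right-hand sides of a rule can be listed in polynomial time, as for all three rule restrictions proposed in [6]. Given a length bound $d$, the learner then needs only $2cn+1$ words, of total length polynomial in $n$ and $d$, to be correct on all words of length at most $d$ (Corollary 4.1).
3. For a different learner, finitely many positive examples and one negative example suffice (Theorem 4.3).

The second statement matters because a bound on the number of words does not by itself exclude exhaustive search. One very long example can buy the learner time, much as in Pitt's delaying argument [17], for instance to take a majority vote over all small models [3]. For unrestricted rules we do use an exponentially long example. For the restricted rules we avoid it.

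The main observation is that, once shorter words can be classified, membership of a word is a disjunction over the instructions of the target. We learn this disjunction with Littlestone's Winnow [14], on an infinite set of attributes (compare [4]). After each length we convert the predictor into a rewriting system, which needs no further labels. This alternation follows the idea of Impagliazzo and Wigderson [12] of combining learning with downward self-reducibility. The conversion collects the candidate rules suggested by an unexplained word, in the manner of Angluin [1]. The replay of an ideal run from a sample is due to Goldman and Mathias [11].

Learning from all positive and a few negative data was studied in general by Motoki [15] and by Baliga, Case and Jain [2]. Our second learner adapts the chain of critical languages of Kleinberg and Mullainathan [13]. Its contribution is to obtain polynomial time, λ-confluence and minimal width together.

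Section 2 introduces the models and Section 3 the learning paradigm. Section 4 presents the algorithms, Section 5 proves lower bounds, and Section 6 concludes.

## 2. Theoretical Background

We fix an alphabet $\Sigma$ and two sentinels $\triangleright,\triangleleft\notin\Sigma$. The empty word is $\lambda$. Words are ordered first by length and then lexicographically. All target languages contain $\lambda$.

**Definition 2.1** ([6]). An *instruction* is a tuple $\varphi=(x,z\to t,y)$ with $x\in\{\lambda,\triangleright\}\Sigma^*$, $y\in\Sigma^*\{\lambda,\triangleleft\}$, $z,t\in\Sigma^*$ and $|z|>|t|$. Its *width* is $|\varphi|=|xzty|$. We write $uzv\vdash_\varphi utv$ if $x$ is a suffix of $\triangleright u$ and $y$ is a prefix of $v\triangleleft$.

A *context rewriting system* is a finite set $M$ of instructions. Its *width* is the largest width of an instruction (zero if there is none), and its *size* is the sum of these widths. Its language is $L(M)=\{w\mid w\vdash_M^*\lambda\}$. It is *λ-confluent* if $u\in L(M)$ and $u\vdash_M^*v$ imply $v\in L(M)$.

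We write $L_{\rm left}(M)$ for the language obtained by always rewriting at the left-most possible position, with ties broken by a fixed lexicographic order on instructions. Membership in $L_{\rm left}(M)$ is decidable in time polynomial in the word and in $M$.

**Definition 2.2.** A *class* $\mathcal M$ is specified by two restrictions.

1. A context length $k\ge1$, which requires $x\in\Sigma^k\cup\triangleright\Sigma^{\le k-1}$ and $y\in\Sigma^k\cup\Sigma^{\le k-1}\triangleleft$. Alternatively, contexts may be left unrestricted.
2. A polynomial-time decidable set of permitted rules $z\to t$, containing all rules $z\to\lambda$ with $z\ne\lambda$.

Instructions satisfying both are *legal*, and a *model* is a finite set of legal instructions. The class is *listable* if, given $z$, all permitted rules $z\to t$ can be listed in polynomial time.

Clearing rules ($t=\lambda$), subword-clearing rules ($t$ a factor of $z$) and monadic rules ($|t|\le1$) give listable classes. Put
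$$\rho(d)=d\ \text{ if }\mathcal M\text{ is listable},\qquad \rho(d)=2^d\ \text{ otherwise}.$$
In both cases, the legal instructions applicable to a word of length at most $d$ can be listed in time polynomial in $\rho(d)$. As in the final algorithm of [6], hypotheses may have any width.

**Definition 2.3.** Let $L$ be a target language and $d\in\mathbb N\cup\{\infty\}$.

1. An instruction $\varphi$ is *$d$-sound* if $u\vdash_\varphi v$ and $|u|\le d$ imply $u\in L\Leftrightarrow v\in L$.
2. A model is *$d$-complete* if it can rewrite every nonempty word of $L$ of length at most $d$.
3. A model is *$d$-correct* if it is $d$-complete and all its instructions are $d$-sound.

For $d=\infty$ we omit the prefix.

Call $v$ a *$\varphi$-neighbor* of $u$ if $u\vdash_\varphi v$ or $v\vdash_\varphi u$. The neighbors of a word can be listed in polynomial time. An instruction $\varphi$ fails to be $d$-sound exactly when some $u\in L$ has a $\varphi$-neighbor $v\notin L$ with $|u|,|v|\le d$.

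**Lemma 2.1.** *If $M$ is $d$-correct for $L$, then $L(M)$, $L_{\rm left}(M)$ and $L$ agree on words of length at most $d$. Moreover, $M$ is correct for $L$ if and only if it is λ-confluent and $L(M)=L$.*

*Proof.* A maximal reduction from a word $w$ with $|w|\le d$ preserves membership in $L$ and ends in an irreducible word. By $d$-completeness, it ends in $\lambda$ exactly when $w\in L$. This proves the first claim and shows that a correct model is λ-confluent.

Conversely, $M$ is always complete for $L(M)$. If $u\vdash_M v$, then $v\in L(M)$ implies $u\in L(M)$, and λ-confluence gives the other implication. ∎

Let $\ell(L)$ be the least width of a correct model for $L$. A *minimal model* is a correct model of width $\ell(L)$ with no complete proper subset. Deleting an instruction from a minimal model changes its language. Hence no instruction can be simulated by the others, and the model is *simplified* in the sense of [6].

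In examples we use contexts of length at most one, unless stated otherwise. If $k$ is specified, each such instruction stands for all extensions of its contexts to legal ones. This preserves the rewriting relation and multiplies the size by at most a constant. We also use the following criterion: if two different applications of instructions never involve a common letter of the word, then they commute, and the system is confluent.

## 3. Learning

A *sample* for $L$ is a pair $S=(S^+,S^-)$ of finite sets with $S^+\subseteq L$ and $S^-\cap L=\emptyset$. Its size, $\operatorname{size}(S)$, is the total length of its words. We regard $\lambda$ as always present in $S^+$ and do not count it. A model $N$ is *consistent* with $S$ if $L_{\rm left}(N)$ contains $S^+$ and avoids $S^-$. One consistent model is
$$\operatorname{Fin}(S)=\{(\triangleright,w\to\lambda,\triangleleft)\mid w\in S^+,\ w\ne\lambda\}.$$

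**Definition 3.1.** A sample $S_0$ for $L$ *forces* a learner to return $N$ if the learner returns $N$ on every sample for $L$ that contains $S_0$. If also $L_{\rm left}(N)=L$, then $S_0$ is *characteristic*.

The following argument is standard [8].

**Lemma 3.1.** *Let $L$ and $L'$ differ on a word of length at most $d\le\infty$. Suppose that samples $S$ for $L$ and $S'$ for $L'$ force the same learner to return models whose left-most languages agree with $L$ and $L'$, respectively, up to length $d$. Then $S$ or $S'$ contains a word on which $L$ and $L'$ differ.*

*Proof.* Otherwise the union of $S$ and $S'$ is a sample for both languages, and the output on it agrees with both up to length $d$. ∎

A binary counter shows why total length cannot in general be polynomial in the size of the target alone.

**Example 3.1.** Over $\{0,1,a\}$, let $M$ consist of $(\lambda,01^ja\to10^j,\lambda)$ for $0\le j<m$, and $(\triangleright,1^m\to\lambda,\triangleleft)$. Obtain $M'$ by adding $(\triangleright,a^{m+1}\to0^m,\lambda)$. Both systems are confluent and have size $O(m^2)$.

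The increments preserve the initial block of $a$'s and the number of binary letters. So the two languages differ only on the word $a^{m+1}a^{2^m-1}$. By Lemma 3.1, every learner needs this word for one of the two targets.

## 4. Learning Algorithm

Fix a class $\mathcal M$. Section 4.1 gives an inference procedure that receives a bound on the length of words. Section 4.2 removes the bound, and Section 4.3 minimizes the number of negative examples.

### 4.1. Learning With Restricted Length

The procedure accesses its data through two searches, each of which may fail.

- $\operatorname{Mistake}(h,m)$ returns the least word of length $m$ that the predicate $h$ misclassifies, together with its label.
- $\operatorname{Find}(P)$ returns the least word satisfying the condition $P$. It uses no labels.

In the *actual run* on a sample $S$, Mistake ranges over the words of $S$, and Find ranges over their factors. In the *ideal run* for $L$, which serves only for the analysis, both range over $\Sigma^*$ and labels are given by $L$.

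Algorithm 1 turns a predicate $f$ on $\Sigma^{\le m}$ into a model of width at most $l$. It may use $b$ *rounds*, that is, iterations of its while loop.

```
Algorithm 1: Cover(f, m, l, b)
1  G ← ∅
2  while w ← Find(w: 0 < |w| ≤ m, f(w) = 1, G cannot rewrite w) succeeds
3      if b rounds have been completed, return failure
4      for each legal φ applicable to w with |φ| ≤ l
5          if Find(u: |u| ≤ m, f(u) = 1, and u has a φ-neighbor v
                      with |v| ≤ m and f(v) = 0) fails, add φ to G
6      if G still cannot rewrite w, return failure
7  for each φ in G, in the fixed order
8      if Find(w: 0 < |w| ≤ m, f(w) = 1, G − {φ} cannot rewrite w) fails,
           delete φ from G
9  return G
```

**Lemma 4.1.** *Let $f$ agree with $L$ on words of length at most $m\le\infty$. The ideal run of $\operatorname{Cover}(f,m,l,b)$ depends only on $L,m,l,b$ and has the following properties.*

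1. *Every word found lies in $L$ and has length at most $m$. A returned model is $m$-correct, has width at most $l$, and has no $m$-complete proper subset.*
2. *If some correct model of width at most $l$ has $r\le b$ instructions, then the run returns a model after at most $r$ rounds.*
3. *Fix $l$. If the run with $m=b=\infty$ makes finitely many searches, then for all sufficiently large $m$ and $b$ the run finds the same words and has the same result.*

*Proof.* (1) Every search requires the word to have length at most $m$ and value $1$ under $f$. Line 5 adds $\varphi$ exactly when it is $m$-sound. The while loop ends without failure only when $G$ is $m$-complete, and Line 8 preserves $m$-completeness. If Line 8 retains $\varphi$, then the current set without $\varphi$ is not $m$-complete, and neither is any of its subsets.

(2) Let $\Psi$ be such a model. The word $w$ of a round can be rewritten by some $\psi\in\Psi$, and $\psi\notin G$ at the start of the round. Since $\psi$ is sound, it is added. Thus Line 6 never fails, and each round adds a new member of $\Psi$. In particular, Line 2 succeeds at most $r$ times, so Line 3 never fails.

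(3) Proceed by induction along the finite run with $m=\infty$. A solution of a search with finite $m$ is also a solution of the corresponding search with $m=\infty$. Conversely, the least solution for $m=\infty$, if there is one, is a solution for all large $m$. So each search has the same outcome for all large $m$. Finally, take $b$ larger than the number of rounds. ∎

Algorithm 2 maintains a weight $p(\varphi)$ for every legal instruction. Initially $p(\varphi)=2^{-c|\varphi|}$, and only weights that have changed are stored. At stage $m$ the algorithm holds a model $G_{m-1}$. For $w\in\Sigma^m$ it uses the set of *active* instructions
$$A(w)=\{\varphi\text{ legal}\mid w\vdash_\varphi v\text{ for some }v\in L_{\rm left}(G_{m-1})\}.$$
Its prediction is $h(w)=1$ if the current total weight $p(A(w))$ is at least $1$, and $h(w)=0$ otherwise.

```
Algorithm 2: Infer(S, d), where d ≥ 1
1  G_0 ← ∅
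2  for m = 1, ..., d
3      while w ← Mistake(h, m) succeeds
4          if w is negative, set all weights in A(w) to 0
5          else if p(A(w)) > 0, double all weights in A(w)
6          else return ∅
7      let f_m be h on words of length m,
           and membership in L_left(G_{m−1}) on shorter words
8      G_m ← Cover(f_m, m, ∞, ∞); on failure return ∅
9  for l = 0, ..., d
10     if Cover(f_d, d, l, d) returns a model N, return N
11 return G_d
```

Line 8 keeps the procedure efficient. Evaluating shorter words by recursive calls to earlier predictors could take exponential time, whereas $G_m$ evaluates them by a single reduction sequence.

**Theorem 4.1.** *On every sample, $\operatorname{Infer}(S,d)$ runs in time polynomial in $\operatorname{size}(S)$ and $\rho(d)$.*

*Let $M\in\mathcal M$ be λ-confluent of size $n$, and let $L=L(M)$. For each $d\ge1$ there are a sample $E_d$ for $L$ and a set $W_d\subseteq L$, both consisting of words of length at most $d$, and a $d$-correct model $N_d$, such that:*

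1. *$E_d$ has at most $cn$ positive and at most $cn$ negative words.*
2. *$|W_d|$ is bounded by a polynomial in $n$ and $\rho(d)$.*
3. *$\operatorname{Infer}(S,d)=N_d$ for every sample $S$ for $L$ that contains $E_d$ and has every word of $W_d$ among the factors of its words.*
4. *For all sufficiently large $d$, the triple $(E_d,W_d,N_d)$ is independent of $d$, and $N_d$ is a minimal model for $L$.*

*Proof. Running time.* Call an instruction *relevant* if it is legal and applicable to a factor, of length at most $d$, of a sample word. There are polynomially many relevant instructions, each of width at most $2d+2$. All constructed models consist of relevant instructions, and only relevant weights change.

A weight is doubled only when it is smaller than $1$. So each weight is zero or a power of two between $2^{-c|\varphi|}$ and $1$. Consequently $h$, $f_m$ and each search can be evaluated in polynomial time.

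A negative example causes at most one update, since its active weights then stay zero. Each execution of Line 5 doubles a nonzero relevant weight, which can happen at most $c|\varphi|$ times for $\varphi$. Each completed round of Cover makes a new factor reducible. Hence all loops have polynomial length.

*The ideal run.* We show by induction that $G_m$ is $m$-correct, and count the updates along the way. The empty model is $0$-correct. If $G_{m-1}$ is $(m-1)$-correct, then Lemma 2.1 and the definition of $L(M)$ give
$$w\in L\iff A(w)\cap M\ne\emptyset\qquad(w\in\Sigma^m).\tag{$*$}$$
By $(*)$, Line 4 never changes the weight of an instruction of $M$, and Line 6 is never reached. Each execution of Line 5 doubles the weight of some $\varphi\in M$, and that weight was smaller than $1$. So Line 5 is executed at most $\sum_{\varphi\in M}c|\varphi|=cn$ times *over all stages together*.

An instruction of width $j$ is determined by the string $xzty$, with both sentinels written as one extra letter, and by a division of this string into four parts. The number of such instructions is therefore at most
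$$(|\Sigma|+1)^j\,4^j\le2^{(c-1)j}.$$
Thus the initial total weight is at most $\sum_{j\ge1}2^{-j}=1$. Line 5 raises the total by less than $1$, and Line 4 lowers it by at least $1$. The total stays positive, because only finitely many of the infinitely many weights change. Hence Line 4 is also executed at most $cn$ times over all stages.

The while loop therefore ends, and at that point $f_m$ agrees with $L$ on $\Sigma^{\le m}$. By Lemma 4.1, applied to $M$, Line 8 returns an $m$-correct model within $n$ rounds. This completes the induction.

Let $E_d$ consist of the labeled answers to Mistake in the ideal run, let $W_d$ consist of the answers to Find, and let $N_d$ be the output. By Lemma 4.1, $W_d\subseteq L\cap\Sigma^{\le d}$ and $N_d$ is $d$-correct. We have proved (1).

(2) Let $\alpha$, polynomial in $\rho(d)$, bound the number of legal instructions applicable to a word of length at most $d$. A call of Cover with at most $r$ rounds makes at most $r+1+2r\alpha$ searches. There are $d$ calls with $r\le n$ and at most $d+1$ calls with $r\le d$.

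(3) Suppose that the actual and ideal runs agree up to some search. If the ideal search fails, so does the actual one, since its range is smaller and its labels are true. Otherwise the ideal answer is the least solution in $\Sigma^*$. It lies in the range of the actual search, so it is also the actual answer. By induction the runs coincide.

(4) The stages do not depend on $d$. Thus $E_d$ increases with $d$, and by (1) it stabilizes. By Lemma 4.1(2) and (3), Line 8 finds the same words for all large $m$.

For $l\le\ell(L)$, the ideal run of Cover with $m=b=\infty$ is finite, since each completed round adds one of finitely many instructions. By Lemma 4.1(1), it fails for $l<\ell(L)$. By parts (1) and (2), it returns a minimal model for $l=\ell(L)$. By part (3), Lines 9–10 reproduce these finitely many runs for all large $d$. ∎

We can also say when the output becomes exact. Let $\tau(L)$ be the least $d\ge1$ such that some minimal model has size at most $d$ and every $d$-correct model of width at most $\ell(L)$ is correct. This number exists because there are finitely many models of that width.

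**Corollary 4.1.** *Let $\mathcal M$ be listable, let $M\in\mathcal M$ be λ-confluent of size $n$, and let $d\ge1$. There are samples of each of the following kinds that have size polynomial in $n$ and $d$ and force $\operatorname{Infer}(\cdot,d)$ to return a $d$-correct model for $L(M)$:*

1. *a sample of at most $2cn+1$ words;*
2. *a sample of words of length at most $d$, at most $cn$ of which are negative.*

*If $d\ge\tau(L(M))$, the model returned is a minimal model for $L(M)$.*

*Proof.* For (1), add to $E_d$ the concatenation of the words of $W_d$, with its true label. For (2), add the words of $W_d$ as positive examples.

If $d\ge\tau(L(M))$, then by Lemma 4.1(2) Line 10 succeeds for some $l\le\ell(L(M))$. Its result is $d$-correct, hence correct, and it is minimal by Lemma 4.1(1). ∎

### 4.2. Learning Without Restrictions

The final learner takes its length bound from the size of the sample.

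```
Algorithm 3: Learn(S)
1  d ← the largest integer with ρ(d) ≤ size(S) + 2
2  N ← Infer(S, d)
3  if N is consistent with S, return N; otherwise return Fin(S)
```

**Theorem 4.2.** *Let $\mathcal M$ be any class as in Definition 2.2.*

1. *On every sample $S$, Algorithm 3 returns a consistent model in time polynomial in $\operatorname{size}(S)$.*
2. *For every λ-confluent $M\in\mathcal M$ of size $n$, there is a characteristic sample of at most $2cn+1$ words that forces Algorithm 3 to return a minimal model for $L(M)$. In particular, this model is simplified and λ-confluent, and it has the least width among the λ-confluent models of $L(M)$ in $\mathcal M$.*

*Proof.* Part (1) follows from Theorem 4.1 and the choice of $d$.

For (2), choose $d_0$ such that $(E_d,W_d,N_d)=(E,W,N)$ for all $d\ge d_0$. Let $u$ be a word of length at least $\rho(d_0)$ that has every word of $W$ as a factor. Add $u$ to $E$ with its true label. On any sample for $L(M)$ containing the result, Line 1 chooses some $d\ge d_0$. By Theorem 4.1(3), Line 2 yields $N$, which passes the test in Line 3 by Lemma 2.1. ∎

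The target $M$ need not have minimal width. The bound holds for the smallest λ-confluent model, even if all models of minimal width are much larger.

### 4.3. Learning With One Negative Example

The next learner provisionally treats short words missing from $S^+$ as negative. Let $\mu$ be the greatest length of a word in $S^+$. Let $C$ be the set of legal instructions $\varphi$ with $u\vdash_\varphi v$ for some $u,v\in S^+$; these are the strong assumptions of [6]. Put
$$H_{l,m}=\{\varphi\in C\mid |\varphi|\le l\text{ and }\varphi\text{ is }m\text{-sound for the finite language }S^+\}.$$
Let $\operatorname{Nb}(H,X)$ consist of the words of $X$ and their $\varphi$-neighbors for $\varphi\in H$. A model $K$ *absorbs* $H$ if $\operatorname{Nb}(H,S^+)\subseteq L_{\rm left}(K)$.

```
Algorithm 4: LearnOneNegative(S)
1  Rejected ← ∅
2  for l = 0, ..., 2μ + 2, and for each l, for m = 0, ..., 2μ
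3      H ← H_{l,m}
4      if H and all members of Rejected absorb H
5          if L_left(H) meets S⁻, add H to Rejected
6          else
7              for each φ in H, in the fixed order, delete φ from H
                   if H − {φ} can rewrite every nonempty word of S⁺
8              return H if it is consistent with S, and Fin(S) otherwise
9  return Fin(S)
```

**Theorem 4.3.** *For any class $\mathcal M$ as in Definition 2.2, Algorithm 4 returns a consistent model in polynomial time. For every λ-confluent $M\in\mathcal M$, some finite sample with at most one negative word forces it to return a minimal model for $L(M)$.*

*Proof.* An instruction of $C$ is determined by $u$, $v$ and the positions of $x,z,y$ in $\triangleright u\triangleleft$. So $C$ can be listed in polynomial time, and its members have width at most $2\mu+2$. Soundness for $S^+$ and absorption are tested by listing neighbors. This gives the time bound, and Lines 8 and 9 ensure consistency.

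Put $L=L(M)$ and $\ell=\ell(L)$. Let $U$ be the finite set of legal instructions of width at most $\ell$ that rewrite some word of $L$ into $L$. Its sound members form a correct model $H^*$, since they include every instruction of a minimal model. Let $m_0$ be least such that all $m_0$-sound members of $U$ are sound.

Choose a finite set $T\subseteq L$ that contains $L\cap\Sigma^{\le m_0}$ and the following words:

- (a) for each $\varphi\in U$, two words $u\vdash_\varphi v$, and, if $\varphi$ is unsound, a word with a $\varphi$-neighbor outside $L$;
- (b) for all $H,K\subseteq U$ with $\operatorname{Nb}(H,L)\not\subseteq L_{\rm left}(K)$, a word $u$ with $\operatorname{Nb}(H,\{u\})\not\subseteq L_{\rm left}(K)$;
- (c) for each incomplete $H\subseteq U$, a nonempty word that $H$ cannot rewrite.

Let $T\subseteq S^+\subseteq L$. By (a), the members of $C$ of width at most $\ell$ are exactly those of $U$. As $H^*$ has width $\ell$, we get $\ell\le2\mu+2$. The neighbors in (a) have length at most $2\mu$, so $m_0\le2\mu$. Thus the pair $(\ell,m_0)$ lies in the range of Line 2.

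For $l\le\ell$ and $m\le m_0$, the set $H_{l,m}$ is independent of $S^+$, because $S^+$ and $L$ agree up to length $m_0$. In particular, $H_{\ell,m_0}=H^*$. For $l<\ell$ and $m>m_0$, we have $H_{l,m}\subseteq H^*$. Any subset of $H^*$ of width less than $\ell$ is incomplete, so by (c) it does not absorb itself and fails Line 4. Finally, by (b), for $H,K\subseteq U$,
$$K\text{ absorbs }H\iff\operatorname{Nb}(H,L)\subseteq L_{\rm left}(K).$$

Let $K_1,\dots,K_r$ be the models that would enter Rejected before the pair $(\ell,m_0)$ if the test in Line 5 always succeeded. By the preceding paragraph, this list is independent of $S^+$. Each $K_i$ contains an unsound instruction. For $l<\ell$ this holds because sound sets fail Line 4, and for $l=\ell$ it holds by the choice of $m_0$.

If $r>0$, choose $e\in\operatorname{Nb}(K_r,L)\setminus L$ as the negative example. Every $K_i$ absorbs $K_r$, so $e\in L_{\rm left}(K_i)$ for all $i$. Hence all the $K_i$ are indeed rejected whenever $e\in S^-$. If $r=0$, we use no negative example.

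The algorithm therefore reaches $H^*$. We have $\operatorname{Nb}(H^*,L)=L=L_{\rm left}(H^*)$. Each $K_i$ absorbs itself, so $L\subseteq L_{\rm left}(K_i)$. Thus $H^*$ passes Line 4 and accepts no word of $S^-$. By (c), Line 7 deletes an instruction exactly when the rest is complete for $L$. Its result is a minimal model independent of $S$, and Line 8 returns it. ∎

By Gold's argument [10], the negative example cannot be dropped. The model $\{(\triangleright,b\to\lambda,\lambda)\mid b\in\Sigma\}$ is correct for $\Sigma^*$. The positive part of a characteristic sample for $\Sigma^*$ is itself a finite target language. By Lemma 3.1, any characteristic sample for that language has a negative word.

## 5. Lower Bounds

In this section $\Sigma=\{0,1,a\}$ and $B=\{0,1\}$, and $b,b'$ range over $B$. Constants may depend on $k$. We first compare our bounds with the algorithm of [6].

**Example 5.1.** For $l=1,2,\dots$, that algorithm obtains candidates of width at most $l$ from a function Assumptions. It removes a candidate only if the candidate rewrites a positive example to a negative one or conversely. It then simplifies the first consistent result without changing $\vdash^*$, and returns $\operatorname{Fin}(S)$ if there is none. By [6, Definition 4.1], if a model $K$ has width at most $l$ and no proper subset with the same language, then the candidates include $K$ whenever $S^+$ contains a suitable finite subset of $L(K)$.

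Consider
$$L_m=B^*\cup B^*a\cup aB^*\cup\{a^m\}.$$
A correct clearing model of size $n=m+O(1)$ consists of $(\triangleright,b\to\lambda,b')$, $(b',b\to\lambda,\triangleleft)$, and $(\triangleright,w\to\lambda,\triangleleft)$ for $w=a^m$ and for the words $w\in L_m$ of length $1$ or $2$. Every correct model has width at least $m-1$, since it rewrites $a^m$ to a word with at most one $a$.

Let $y=0^k$, taking $k=1$ if contexts are unrestricted, and let $m\ge k+4$. For $x\in B^{m-k-3}$, the instruction $\varphi_x=(\triangleright,ax\to\lambda,y)$ has width $m-1$. The model $\{\varphi_x,(\triangleright,y\to\lambda,\triangleleft)\}$ accepts $\{\lambda,y,axy\}\subseteq L_m$ and needs both instructions.

Suppose that a sample forcing a correct model has no negative word beginning with $ax$. Add $y$ and $axy$ to it. Then $\varphi_x$ is a candidate for every $l\ge m-1$. It is never removed, because it applies to no negative example and rewrites words of $L_m$ only into $B^*$. The output therefore reduces $axya\notin L_m$ to $ya\in L_m$, a contradiction.

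So the algorithm needs at least $2^{m-k-3}=2^{n-O(1)}$ negative examples, whichever correct function Assumptions it uses.

The remaining bounds apply to all learners, regardless of running time.

**Theorem 5.1.** *Over three letters, for every class $\mathcal M$ and every learner, some confluent target of size at most $n$ requires $\Omega(n/\log n)$ words in any characteristic sample. If all length-reducing rules are permitted, the bound is $\Omega(n)$.*

*Proof.* Suppose that distinct languages $L_s$ are indexed by $s\in B^m$, and that the membership of each word depends on at most one bit of $s$. By Lemma 3.1, each of the $m2^{m-1}$ edges of the cube needs a distinguishing word in the sample of one of its ends. A word in one sample serves at most one edge. So some sample has at least $m/2$ words.

For the first bound, take $m=2^j$ and the languages $F\cup\{\lambda\}$ with $F\subseteq B^j$. They have confluent clearing models of size at most $(j+2)2^j$.

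For the second, let $L_s$ be the language of the following model of size $O(m)$:
$$(\triangleright,a^{m+1}\to s,\lambda),\quad(\lambda,baa\to a,\lambda),\quad(\lambda,bb'a\to b'a,\triangleleft),\quad(\triangleright,1a\to\lambda,\triangleleft).$$
No two applications overlap, so the model is confluent. The applicability of the first three kinds of instructions does not depend on the values of binary letters. We can therefore reduce a nonempty word $w$ by them as far as possible, treating the bits of $s$ as indeterminates. Then $w\in L_s$ exactly when the result is $1a$, which depends on at most one bit.

For $1\le i\le m$, the word $a^{m+1+i}$ reduces to $s_{m-i+1}a$. Hence the languages are distinct. ∎

Finally, the single negative example of Theorem 4.3 cannot be combined with the polynomial samples of Corollary 4.1.

**Theorem 5.2.** *Let $1\le q<2^m$. Over three letters there is a family of confluent clearing models of size $O(qm^2)$ with the following property. Suppose that, for each of them, a sample with at most $q$ negative and at most $P$ positive words forces a given learner to agree with the target up to length $m+1$. Then*
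$$P\ge\frac{2^m-q}{q+1}.$$

*Proof.* For $F\subseteq B^m$ with $|F|\in\{q,q+1\}$, let $Q$ be the set of prefixes of words of $F$. Take the following instructions, where $y\in\{0,1,\triangleleft\}$:

- $(\triangleright,b\to\lambda,y)$;
- $(\triangleright,aub\to\lambda,y)$ for $u\in Q$ with $ub\notin Q$;
- $(\triangleright,au\to\lambda,\triangleleft)$ for $u\in Q\setminus F$.

The size is $O(qm^2)$. Each word has at most one successor, so the model is confluent. A letter $a$ that is not in the first position is never deleted and never becomes first. The language is therefore $L_F=B^*\cup a(B^*\setminus F)$.

If $|F|=q+1$, there is a $w\in F$ such that $aw$ is absent from the sample for $L_F$. The languages $L_F$ and $L_{F\setminus\{w\}}$ differ only on $aw$. By Lemma 3.1, $aw$ is a positive example for $L_{F\setminus\{w\}}$. The pair $(F\setminus\{w\},w)$ determines $F$, so
$$\binom{2^m}{q+1}\le P\binom{2^m}{q},$$
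which is the claim. ∎

With one negative example, some targets of size at most $n$ thus require $2^{\Omega(\sqrt n)}$ positive examples. Conversely, suppose that at most $(n+d)^\gamma$ positive examples are allowed, for a constant $\gamma$. Taking $m=\lceil(\gamma+2)\log_2n\rceil$, $d=m+1$ and $q=\Theta(n/m^2)$ shows that $\Omega(n/\log^2n)$ negative examples are needed. Corollary 4.1 uses at most $cn$.

## 6. Conclusions

Over a fixed alphabet, the λ-confluent systems considered in [6] can be identified in polynomial time, with minimal width, from linearly many examples. For listable classes, correctness up to a given length $d$ needs only samples of total length polynomial in $d$ and in the size of the target. With more positive data, one negative example suffices.

Two questions remain open. The first is whether Corollary 4.1 extends to unrestricted rules, where the set of active instructions can be exponentially large. The second is whether the optimal number of examples for clearing systems is $\Theta(n)$, $\Theta(n/\log n)$, or in between.
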